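\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz,url}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{God's number for the $(n^2-1)$-puzzle is $n^3+n^{2+o(1)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the $(n^2-1)$-puzzle, labeled squares slide one at a time into the single hole of an $n\times n$ board. God's number is the number of moves needed to solve the hardest solvable instance. It was known to lie between $n^3-O(n)$ and $n^3+O(n^{11/4})$. We determine its second-order term up to a logarithmic factor: God's number is at least $n^3+(\frac1{16}-o(1))n^2$ and at most $n^3+O(n^2\log n)$. On $m\times n$ boards with $2\le m\le n/\log n$ our bounds match, and God's number is $\frac12mn(m+n)+\Theta(n^2)$. The upper bounds come from a deterministic algorithm that routes squares through the center of the board. The lower bounds hold for turning the board through $180^\circ$.
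\end{abstract}

\section{Introduction}

In the 15 puzzle, a $4\times4$ board holds fifteen numbered squares and one hole. A \emph{move} slides one square adjacent to the hole into it. The same rule on an $n\times n$ board defines the $(n^2-1)$-puzzle, and it makes equal sense on a board with $m$ rows and $n$ columns.

A parity test decides whether one configuration can be reached from another, but finding the fewest moves is NP-hard \cite{ratner}. Demaine and Rudoy \cite{demaine} gave a short proof of this hardness result, and ended by asking for the worst-case number of moves as a function of $n$. That is the case $m=n$ of the following problem.

\begin{problem}
Determine \emph{God's number} $G(m,n)$: the least $k$ such that, whenever a configuration $t$ of the $m\times n$ board is reachable from a configuration $s$, it is reachable in at most $k$ moves.
\end{problem}

Requiring $t$ to be the usual sorted configuration changes this number by at most $m+n$, which will not matter here. With that convention the value for the 15 puzzle is $80$ \cite{zram}.

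Parberry \cite{parberry} proved that $n^3-O(n^2)\le G(n,n)\le 5n^3+O(n^2)$. The lower bound uses the \emph{Manhattan distance} of an instance, the sum over all squares of the rectilinear distance from start to target. The largest possible Manhattan distance is $n^3-O(n)$ and never exceeds $n^3$, so this argument cannot go past $n^3$. Zhong \cite{zhong} showed that every solvable instance can be solved within $O(n^{11/4})$ moves of its Manhattan distance. Hence $G(n,n)\le n^3+O(n^{11/4})$, which is the best published upper bound that we know of. These results leave open both the sign of $G(n,n)-n^3$ and its order of growth. We show that it is eventually positive and grows as $n^{2+o(1)}$.

\begin{theorem}\label{thm:square}
As $n\to\infty$,
\[
n^3+\left(\tfrac1{16}-o(1)\right)n^2\;\le\;G(n,n)\;\le\;n^3+O(n^2\log n).
\]
\end{theorem}

Both proofs apply to rectangles, and the logarithmic gap disappears once the board is slightly elongated.

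\begin{theorem}\label{thm:rect}
There is a constant $C$ such that, for all sufficiently large $n$ and all $2\le m\le n$,
\[
\frac{n^2}{100}\;\le\;G(m,n)-\frac{mn(m+n)}2\;\le\;C\,(n^2+mn\log n).
\]
In particular, $G(m,n)=\frac12mn(m+n)+\Theta(n^2)$ for $2\le m\le n/\log n$. For every solvable instance, a solution meeting the upper bound can be found deterministically in $O(mn^2)$ time.
\end{theorem}

For two rows, the more precise estimate $2n^2+O(n\log n)$ is recorded in \cite{oeis}.

Like Zhong's algorithm, ours carries squares along narrow corridors, so that almost every step of the hole advances some square. We do not, however, try to keep each square near a shortest path. We send essentially every square to the center and then out to its target. The total length of these routes is about $n^3$ for every instance, so the detour costs nothing in the worst case, and all the routes fit into one tree of corridors. Some squares are misdirected, because the corridors occupy other squares' targets. We control these errors with an idea used for online matching on trees by Meyerson, Nanavati, and Poplawski \cite{meyerson}: at each level their number grows by a harmonic factor, while distances shrink faster.

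The lower bound treats the two coordinates separately, as does the X-Y heuristic \cite{prieditis}. Its point is that two streams of squares can pass each other efficiently only if many squares are in transit at once. When the board is being turned through $180^\circ$, there is no room for these squares unless others move out of their way.

\section{Jumps}

Throughout, $2\le m\le n$, the number $n$ is sufficiently large, all distances are rectilinear, and all implied constants are absolute. Color the cells black and white as on a checkerboard.

We use the classical \emph{parity criterion} (see \cite{wilson}). On a rectangular board with both sides at least $2$ and one side at least $3$, regard the hole as one more piece. Then $t$ is reachable from $s$ exactly when the permutation taking $s$ to $t$ has the same parity as the distance between the two positions of the hole.

A \emph{jump} of length $d$ exchanges the hole with a square at distance $d$ and leaves everything else in place. A jump of length $1$ is a move.

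\begin{lemma}\label{lem:jump}
There is a constant $\kappa\ge1$ such that every jump of odd length $d$ can be performed in at most $\kappa d$ moves.
\end{lemma}

\begin{proof}
Fix a shortest path from the hole to the square in question, and list the squares on it in order as $a_1,\dots,a_d$. Moving the hole along the path does not change this list. When the hole is within bounded distance of three consecutive entries, we can cycle those entries in $O(1)$ moves, by the parity criterion applied to a rectangle of bounded size.

Walk the hole to the far end of the path. Then walk it back, using $(d-1)/2$ such cycles on the way to bring $a_d$ to the front of the list, two places at a time. Finally, walk it to the far end again. The list is now $a_d,a_1,\dots,a_{d-1}$, so the net effect is the desired jump.
\end{proof}

The next lemma will repair the errors left by our main construction. Its method of following cycles goes back to the constant-factor approximation of Ratner and Warmuth \cite{ratner}.

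\begin{lemma}\label{lem:repair}
If $t$ is reachable from $s$ and their Manhattan distance is $D$, then $s$ can be converted into $t$ in $O(D+mn)$ moves.
\end{lemma}

\begin{proof}
We first allow jumps of either parity, and find a sequence of total length $O(D+mn)$. Let $c_1,\dots,c_{mn}$ be a path through all the cells. Using one jump at the beginning and one at the end, we may assume that the hole starts at $c_1$ and must end at $c_{mn}$. This changes $D$ by $O(n)$.

List the squares along the path, skipping the hole. The $i$th entry always occupies $c_i$ or $c_{i+1}$. If entry $i$ must become entry $\sigma(i)$, then $\sum_i\dist(c_i,c_{\sigma(i)})=O(D+mn)$. Walk the hole along the path. When it is at $c_i$ and $i$ is the smallest index in a nontrivial cycle of $\sigma$, let it jump through the cells of entries $i,\sigma^{-1}(i),\sigma^{-2}(i),\dots,\sigma(i)$ and then back to $c_i$. This performs that cycle. The total length of all the jumps is $O(D+mn)$.

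Now we remove the jumps of even length. For each cell, fix two other cells within distance $2$ of it. Given a configuration $u$, let $u^*$ result from exchanging the squares in the two cells fixed for the position of its hole. Exactly one of $u$ and $u^*$ is reachable from $s$. Replace each configuration in our sequence by its reachable version. This leaves the original $s$ and $t$ unchanged.

Two configurations that were related by a jump of length $d$ now agree outside a set of at most six cells. This set has diameter $O(d)$ and contains both positions of the hole. Add nearby cells until it has six cells of each color. Since every black cell is at odd distance from every white cell, odd jumps can simulate a $2\times6$ puzzle on these twelve cells, with the same coloring. The two configurations satisfy the parity criterion on the whole board, and therefore in this small puzzle. So $O(1)$ odd jumps connect them, and these take $O(d)$ moves by Lemma~\ref{lem:jump}.
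\end{proof}

\section{Construction}

Let $t$ be reachable from $s$. The \emph{target} of a square is its cell in $t$. If $m\le4$, then Lemma~\ref{lem:repair} already gives a solution with $O(n^2)$ moves, so assume that $m\ge5$.

\paragraph{Rectangles and lanes.}
Put $a=2\lfloor n/4\rfloor$ and $b=2\lfloor(m-1)/4\rfloor$. Take the first $2a$ columns and the first $2b+1$ rows of the board, and omit row $b+1$. What remains consists of four \emph{quadrants}, each with $a$ columns and $b$ rows. Only $O(n)$ cells lie outside the quadrants. Among them are $(a,b+1)$ and $(a+1,b+1)$, which we call the \emph{hub cells}.

We subdivide the quadrants recursively. Every rectangle $R$ in the resulting hierarchy has even side lengths. Write $|R|$ for its number of cells, $w(R)$ for its longer side length, and $o(R)$ for its corner cell nearest the hub. If the shorter side of $R$ is less than $500$, then $R$ is a \emph{leaf}.

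Otherwise, choose coordinates in which $o(R)=(0,0)$ and $R=[0,w)\times[0,h)$ with $w\ge h$. Let $\ell_i=2\lfloor iw/32\rfloor$ for $0\le i\le16$, so that $\ell_0=0$ and $\ell_{16}=w$. For $0\le i\le15$, define the \emph{child}
\[
R_i=[\ell_i,\ell_{i+1})\times[30-2i,\,h)
\]
and its two \emph{lanes}
\[
[0,\ell_i)\times\{30-2i\}\qquad\text{and}\qquad[0,\ell_i)\times\{31-2i\}.
\]
The lanes of $R_0$ are empty. The \emph{branch} $B_i$ is the union of $R_i$ and its lanes. The sixteen branches partition $R$, because the rows beneath $R_i$ are filled exactly by the lanes of $R_{i+1},\dots,R_{15}$. See Figure~\ref{fig:split}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.9]
\foreach \i in {1,2,3}{
  \pgfmathsetmacro{\x}{3*\i}
  \pgfmathsetmacro{\y}{0.6*(3-\i)}
  \draw[fill=gray!15] (0,\y) rectangle (\x,\y+0.6);
  \draw[gray] (0,\y+0.3) -- (\x,\y+0.3);
  \draw[->] (0.3,\y+0.15) -- (\x-0.3,\y+0.15);
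  \draw[<-] (0.3,\y+0.45) -- (\x-0.3,\y+0.45);
}
\foreach \i in {0,1,2,3}{
  \pgfmathsetmacro{\x}{3*\i}
  \pgfmathsetmacro{\y}{0.6*(3-\i)}
  \draw[thick] (\x,\y) rectangle (\x+3,4.2);
  \node at (\x+1.5,3) {$R_{\i}$};
}
\node[below left] at (0,0) {$o(R)$};
\end{tikzpicture}
\caption{The subdivision of a rectangle, drawn with four children in place of sixteen. One lane of each pair carries squares toward the child, and the other carries squares away from it.}
\label{fig:split}
\end{figure}

Call the end of a lane at $x=0$ its \emph{near} end. Since $\ell_i$ is even, one lane of each nonempty pair has a white near end and a black far end. We call it the \emph{collection lane}. The other, the \emph{delivery lane}, has a white far end and a black near end.

\paragraph{The assignment rule.}
We will repeatedly distribute arriving squares among disjoint sets of cells, either the four quadrants or the sixteen branches of a rectangle. A square is \emph{foreign} to a set if its target lies outside that set. A set $B$ is \emph{open} until it has been assigned $|B|$ squares, and \emph{closed} afterward. The rule is as follows.
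\begin{quote}
If the target of the arriving square lies in an open set, assign the square to that set. Otherwise, assign it to an open set that has so far been assigned the fewest foreign squares.
\end{quote}

\paragraph{Visits.}
A \emph{visit} to $R$ is a sequence of distinct cells of $R$ that alternate in color, beginning with white and ending with black. To perform it, the hole starts at a black cell outside $R$, jumps through the sequence, and then jumps to a white cell outside $R$. All of these jumps have odd length. As a result, $R$ \emph{releases} the square in the first cell of the sequence, the other squares of the sequence shift back by one place, and $R$ \emph{receives} the square from the outside white cell.

Each rectangle $R$ will be visited exactly $|R|$ times. We define its visits recursively, and the choice of a visit may depend on the square about to be received.

If $R$ is a leaf, then every visit follows the same path through all cells of $R$. To obtain this path, take a Hamiltonian cycle of $R$, which exists because the sides are even, delete an edge at $o(R)$, and start from the white end.

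If $R$ is not a leaf, apply the assignment rule to the square about to be received. Suppose that the rule chooses $B_i$, and that this is the $j$th time it has done so. The visit has three parts:
\begin{enumerate}
\item Follow the collection lane of $R_i$ from its near end to its far end.
\item If $\ell_i<j\le\ell_i+|R_i|$, make the next visit to $R_i$. Otherwise skip this part.
\item Follow the delivery lane of $R_i$ from its far end to its near end.
\end{enumerate}
The colors alternate as required. The square that $R_i$ receives in part 2 is known in advance: it is the one at the far end of the delivery lane or, if $i=0$, the one that $R$ receives. Over the $|R|$ visits to $R$, branch $B_i$ is chosen exactly $|B_i|=|R_i|+2\ell_i$ times. So $R_i$ is indeed visited $|R_i|$ times.

\paragraph{The solution.}
First move the hole to the black hub cell. Then perform the following \emph{round} $4ab$ times. Use the assignment rule to choose a quadrant for the square in the white hub cell. Make the next visit to that quadrant, starting from the black hub cell and finishing at the white one. Then move the hole back to the black hub cell, which puts the square just released into the white hub cell.

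After the last round, use Lemma~\ref{lem:repair} to reach $t$. This is possible because everything so far consists of legal moves.

\section{Polynomial time}

We first bound the size of the hierarchy. Let $R$ be a nonleaf with $w=w(R)$. The width $\ell_{i+1}-\ell_i$ of a child differs from $w/16$ by at most $2$. Since $w\ge500$, this width lies between $w/18$ and $w/15$. If the width is the child's longer side, then both of its sides are at most $w/15$. Otherwise, any subdivision of the child cuts its other side. In either case,
\begin{equation}\label{eq:shrink}
w(R')\le w(R)/15\qquad\text{for every grandchild $R'$ of $R$.}
\end{equation}
Thus the hierarchy has $O(\log n)$ levels.

All our error terms will be bounded using $W=\sum_Rw(R)^2$, where the sum runs over the whole hierarchy. If the longer side of a child $R_i$ is its width, then $w(R_i)^2\le w^2/225$. Otherwise its longer side is at most $w$, and hence at most $18$ times its width, so $w(R_i)^2\le18|R_i|$. Rectangles on the same level are disjoint. The contribution $W_d$ of level $d$ therefore satisfies $W_0\le n^2$ and $W_{d+1}\le\frac{16}{225}W_d+18mn$. Summing over the levels gives
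\begin{equation}\label{eq:W}
W=O(n^2+mn\log n).
\end{equation}

A round consults a bounded number of counters on each level, so all the assignments take $O(mn\log n)$ time. Apart from these and the construction of the hierarchy, the algorithm spends $O(mn)$ time finding the cycles in Lemma~\ref{lem:repair} and constant amortized time per move. The next section shows that there are $O(mn^2)$ moves. So the running time is $O(mn^2)$, counting operations on $O(\log n)$-bit integers at unit cost.

\section{Solvable instance \texorpdfstring{$\to$}{to} short solution}

We show that the rounds use at most $\frac12mn(m+n)+O(W)$ moves, and that they leave a configuration at Manhattan distance $O(n^2+W)$ from $t$.

\paragraph{The cost of the rounds.}
Define the \emph{price} of a visit $z_1,\dots,z_r$ to $R$ as follows. Charge $1$ for each consecutive pair of adjacent cells, and $\kappa d$ for each consecutive pair at distance $d>1$. Then add $\kappa\dist(o(R),z_1)+\kappa\dist(z_r,o(R))$. By Lemma~\ref{lem:jump} and the triangle inequality, the number of moves in a round is at most the price of its visit plus $O(1)$.

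Let $T(R)$ be the total price of all visits to $R$. We compare it with
\[
\Phi(R)=2\sum_{z\in R}\dist(z,o(R)).
\]
For a leaf, $|R|=O(w(R))$, and so $T(R)=O(|R|^2)=O(w(R)^2)$.

Now let $R$ be a nonleaf. Nonempty lanes start within bounded distance of $o(R)$ and end within bounded distance of the corner $o(R_i)$ of their child. Also, $o(R_0)$ is within bounded distance of $o(R)$. A visit through $B_i$ therefore has price at most $2\ell_i+O(1)$ plus the price of the visit to $R_i$ that it contains, if any. Hence
\begin{align*}
T(R)&\le\sum_i\Bigl((2\ell_i+O(1))(|R_i|+2\ell_i)+T(R_i)\Bigr)\\
&\le\sum_i\bigl(2\ell_i|R_i|+T(R_i)\bigr)+O(w(R)^2).
\end{align*}
On the other hand, $\dist(z,o(R))\ge\ell_i+\dist(z,o(R_i))$ for every $z\in R_i$, so
\[
\Phi(R)\ge\sum_i\bigl(2\ell_i|R_i|+\Phi(R_i)\bigr).
\]
Subtracting gives $T(R)-\Phi(R)\le\sum_i(T(R_i)-\Phi(R_i))+O(w(R)^2)$. Each quadrant has $\Phi=ab(a+b-2)$. Applying the inequality throughout the hierarchy, we find that the number of moves in all the rounds is at most
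\begin{equation}\label{eq:rounds}
4ab(a+b)+O(W)\le\frac{mn(m+n)}2+O(W).
\end{equation}

\paragraph{Where the squares go.}
Call a square \emph{original} in $R$ if it has been there since before the first round. (We regard jumps as single steps, and a square that leaves $R$ and returns is no longer original.)

\begin{lemma}\label{lem:release}
Every visit to $R$ releases an original square. Consequently, $R$ releases each of its original squares exactly once and keeps every square that it receives.
\end{lemma}

\begin{proof}
We use induction from the leaves. A leaf acts as a first-in, first-out queue of length $|R|$, and it is visited $|R|$ times.

In a nonleaf, consider a branch $B_i$. For $i=0$ the claim is the induction hypothesis. For $i>0$, each lane is a queue of length $\ell_i$ that advances once whenever the branch is chosen. During the first $\ell_i$ uses of the branch, the original squares of the delivery lane enter the collection lane. During the next $|R_i|$ uses, the original squares of $R_i$ enter it. So the $2\ell_i+|R_i|$ squares that leave the collection lane are its own original squares, then those of the delivery lane, and then those of $R_i$.
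\end{proof}

The squares assigned to quadrants are the one initially in the white hub cell and those released in all rounds but the last. By Lemma~\ref{lem:release}, they are distinct. The squares received by a child $R_i$ are the first $|R_i|$ squares assigned to $B_i$, so the squares received by any rectangle are distinct as well. This lets us apply the following bound at every level.

\begin{lemma}\label{lem:assign}
Suppose that the assignment rule distributes distinct squares among $k$ disjoint sets until all are closed, and that $g$ of these squares have targets outside all the sets. Then at most $(1+\frac12+\dots+\frac1k)g+k$ squares are assigned to sets to which they are foreign.
\end{lemma}

\begin{proof}
Suppose that a set $B$ closes with $f$ foreign squares. It has then taken $|B|-f$ squares with targets in $B$, so at most $f$ more such squares can arrive. Every foreign assignment involves either such a late arrival or one of the $g$ squares in the statement. At any moment, then, the total number of foreign assignments is at most $g$ plus the number made to sets that are now closed. In other words, the open sets together hold at most $g$ foreign squares.

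Consider the set that is $r$th from last to close. Whenever it is assigned a foreign square, at least $r$ sets are open and it holds the fewest foreign squares among them, so it holds at most $g/r$. It therefore ends with at most $g/r+1$. Sum over $r=1,\dots,k$.
\end{proof}

Let $g(R)$ be the number of foreign squares that $R$ receives. Only $O(n)$ targets lie outside the quadrants, so Lemma~\ref{lem:assign} gives $g(Q)=O(n)$ for each quadrant $Q$. A square foreign to a child $R_i$ is either foreign to $B_i$ or has its target in one of the $2\ell_i$ lane cells. Since $1+\frac12+\dots+\frac1{16}<\frac72$, every nonleaf satisfies
\begin{equation}\label{eq:foreign}
\sum_ig(R_i)\le\tfrac72\,g(R)+O(w(R)).
\end{equation}

Thus an error can multiply by $(7/2)^2$ over two levels, while distances shrink by the larger factor $15$. To use this, let $w_d(R)$ be the largest value of $w$ among the descendants $d$ levels below $R$, or $0$ if there are none. Put
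\[
P(R)=\sum_{d\ge0}\left(\tfrac72\right)^dw_d(R).
\]
By \eqref{eq:shrink}, $w_d(R)\le15^{-\lfloor d/2\rfloor}w(R)$, so $P(R)=O(w(R))$. Also, $\frac72P(R_i)\le P(R)-w(R)$ for every child $R_i$. Together with \eqref{eq:foreign}, this gives
\[
w(R)g(R)\le P(R)g(R)-\sum_iP(R_i)g(R_i)+O(w(R)^2).
\]
The same inequality holds for a leaf, where the sum is empty and $P(R)=w(R)$. When we add these inequalities over the hierarchy, all terms $P(R)g(R)$ cancel except those of the quadrants. Therefore
\begin{equation}\label{eq:weighted}
\sum_Rw(R)g(R)=O(n^2+W).
\end{equation}

\paragraph{The remaining distance.}
Consider the configuration after the last round. By Lemma~\ref{lem:release}, each rectangle holds exactly the squares that it received. There are $O(n)$ squares that lie outside the quadrants or are foreign to their quadrant. They contribute $O(n^2)$ to the Manhattan distance from $t$.

Charge every other square to the smallest rectangle $R$ in the hierarchy that contains both the square and its target. Its distance from its target is at most $2w(R)$. A leaf is charged for at most $|R|=O(w(R))$ squares. A square charged to a nonleaf either lies in one of the lanes of its children or is foreign to the child that contains it. By \eqref{eq:foreign}, there are $O(g(R)+w(R))$ such squares. By \eqref{eq:weighted}, the whole Manhattan distance is $O(n^2+W)$.

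Lemma~\ref{lem:repair} therefore finishes the solution in $O(n^2+W)$ moves. Adding \eqref{eq:rounds} and the $O(n)$ moves that first brought the hole to the hub, and using \eqref{eq:W}, we obtain the upper bounds in Theorems~\ref{thm:square} and~\ref{thm:rect}.

\section{Half-turn solution \texorpdfstring{$\to$}{to} wasted moves}

For the lower bounds, let $s$ have its hole at $(1,1)$, and obtain $t$ by sending the contents of each cell $(x,y)$ to $(n+1-x,\,m+1-y)$. If $m=n$, this permutation consists of $\lfloor n^2/2\rfloor$ transpositions, an even number, and it moves the hole an even distance. So $t$ is reachable. If $m\ne n$ and $t$ is unreachable, exchange two vertically adjacent squares of $t$. In all cases, a square starting in column $x$ must end in column $n+1-x$, and the Manhattan distance is
\[
m\lfloor n^2/2\rfloor+n\lfloor m^2/2\rfloor-O(n)=\frac{mn(m+n)}2-O(n).
\]

Fix any solution. Let \emph{cut $i$} be the line between columns $i$ and $i+1$. Call a horizontal move \emph{necessary} if the square is crossing that cut for the first time and the cut separates its start from its target. Call all other horizontal moves \emph{wasted}, and let $E$ be their number. The necessary moves account exactly for the horizontal part of the Manhattan distance. So the length of the solution is at least
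\begin{equation}\label{eq:length}
\frac{mn(m+n)}2-O(n)+E.
\end{equation}

Let $J=\lfloor n/4\rfloor$. For $1\le j\le J$, let $e_j$ be the number of wasted moves across cuts $j$ and $n-j$. Then $E\ge\sum_je_j$, and we will bound each $e_j$ separately.

Fix $j$, and call columns $j+1,\dots,n-j$ the \emph{middle}. A square is \emph{inner} if it starts in the middle, in which case it also ends there. All other squares are \emph{outer}. The $mj-1$ outer squares that start on the left are \emph{eastbound}, and the $mj$ that start on the right are \emph{westbound}. Let $N$ be the number of pairs of one eastbound and one westbound square that are in the middle together at some moment. We estimate $N$ in two ways.

\paragraph{Few wasted moves allow few pairs.}
An inner square that ever leaves the middle crosses its boundary at least twice, and these moves are wasted. So at most $e_j/2$ inner squares ever leave. The middle is initially full of inner squares, so it never contains more than $e_j/2$ outer squares.

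Each outer square enters the middle by a necessary move just once. Thus outer squares enter it at most $2mj+e_j$ times in all. Each pair counted by $N$ is first formed at one of these entries, so
\begin{equation}\label{eq:few}
N\le(2mj+e_j)\,\frac{e_j}2.
\end{equation}

\paragraph{Efficient crossings require many pairs.}
Consider the cuts $j+r$ and $n-j-r$ for $1\le r\le j-1$. They are distinct, and the columns on both sides of each lie in the middle. Say that an eastbound square $p$ and a westbound square $q$ \emph{meet} at one of these cuts if the next crossing of the cut after the necessary crossing by $p$ is the necessary crossing by $q$.

Suppose that $p$ and $q$ meet at cut $i$. Between their two crossings, the hole stays to the left of the cut, so nothing to the right of the cut moves. During this time, both $p$ and $q$ must sit in column $i+1$. Hence the pair is counted by $N$.

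Moreover, let $i'>i$ be another of our cuts. Square $q$ first crossed $i'$ before it crossed $i$. Square $p$ cannot reach $i'$ until after that, because it waits in column $i+1$ until $q$ has crossed $i$. So $q$ precedes $p$ at cut $i'$, and they do not meet there. It follows that each pair meets at most once, and $N$ is at least the number of meetings.

Now count the meetings at cut $j+r$ or cut $n-j-r$. Crossings of a cut alternate in direction, because there is only one hole. Each of the $mj-1$ eastbound squares makes a necessary crossing to the right, and all but at most one of these crossings are followed by a crossing to the left. The squares with a necessary leftward crossing of this cut are those that start in the last $j+r$ columns, and exactly $mr$ of them are inner. So at least $m(j-r)-2$ of these following crossings are either wasted or complete a meeting. Summing over our cuts,
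\begin{equation}\label{eq:many}
N\ge2\sum_{r=1}^{j-1}\bigl(m(j-r)-2\bigr)-E\ge mj(j-1)-4j-E.
\end{equation}

\paragraph{Combining the estimates.}
We claim that
\begin{equation}\label{eq:ej}
\left(m+\tfrac12\right)e_j\ge m(j-1)-4-\frac Ej.
\end{equation}
This is immediate if $e_j>j$. If $e_j\le j$, then \eqref{eq:few} gives $N\le(m+\frac12)je_j$, and the claim follows from \eqref{eq:many}.

Sum \eqref{eq:ej} over $J/2<j\le J$. In this range, $\sum1/j\le1$ and $\sum(j-1)\ge\frac3{128}n^2-O(n)$. Since $m\ge2$, we obtain
\[
E\ge\frac m{m+3/2}\cdot\frac{3n^2}{128}-O(n)\ge\frac{3n^2}{224}-O(n).
\]
Because $\frac3{224}>\frac1{100}$, this and \eqref{eq:length} prove the lower bound in Theorem~\ref{thm:rect}.

If $m=n$, sum \eqref{eq:ej} over all $1\le j\le J$ instead. This gives $(n+O(\log n))E\ge n^3/32-O(n^2)$, so $E\ge(\frac1{32}-o(1))n^2$. On the square board, the same argument applies with rows and columns exchanged, and gives the same bound for wasted vertical moves. The solution therefore has at least $n^3+(\frac1{16}-o(1))n^2$ moves, which completes the proof of Theorem~\ref{thm:square}.

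\section{Conclusion}

The hardest instances of the $(n^2-1)$-puzzle need $n^3+n^{2+o(1)}$ moves. On boards with $2\le m\le n/\log n$, the excess over $\frac12mn(m+n)$ has order exactly $n^2$.

For square boards a factor of $\log n$ remains between our bounds on the second term. Is $G(n,n)=n^3+\Theta(n^2)$? Our construction pays up to $O(n^2)$ extra moves on each of its levels, both for jumps and for the squares that its lanes displace, and a positive answer by this method would have to avoid both costs. It would also be interesting to find the coefficient of $n^2$ on elongated boards, if it exists.

\end{document}
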